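# Distributed Consensus and Optimal Control of Coupled Linear Multi-Agent Systems with Locally Designed Protocols of Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper studies consensus of continuous-time linear agents that may be nonidentical, physically coupled, and without sensors or actuators of their own. The agents communicate without delay or noise over a fixed connected undirected graph that contains all couplings, and each knows only its own block rows and columns of the model. Two protocols are constructed, whose order at each agent is independent of the network size. The first achieves consensus, with convergent adaptive gains, if and only if some centralized output feedback controller does. The second attains exactly the centralized optimal long-run linear-quadratic-Gaussian (LQG) cost. It requires the usual LQG assumptions and local descriptions of the cost, the noise and the consensus subspace, and its internal gains grow without bound. Both protocols apply dense Gramians or Riccati solutions without storing them, by sweeping sparse linear equations over frequency.

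**Keywords**: Multi-agent system, consensus, adaptive control, local model information, optimal control.

## 1 Introduction

A consensus protocol is scalable when neither its design nor its size depends on the network as a whole. Early protocols for general linear agents, such as [2], use the smallest nonzero Laplacian eigenvalue. Li, Liu, Ren and Xie [1] replaced this global quantity by adaptive coupling weights. In their node-based protocol, an agent needs only its own model and about as many states as it has itself. Later work treats directed graphs [3, 4] and disturbances [5].

These designs rest on the assumption that the agents are decoupled and individually stabilizable and detectable. The feedback gains can then be computed from one agent, and only a scalar is left to adaptation. The assumption fails when agents interact physically, when different links measure different parts of the relative state, or when actuators are shared. The standard stabilizing gains are then dense matrices that depend on the entire model.

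Several results address parts of this situation.

- Local adaptive gains stabilize fully actuated systems whose gain matrix is an H-matrix with positive diagonal [6].
- Tuna [7] synchronizes discrete-time arrays with relative actuation and link-dependent matrices, and leaves the continuous-time case open.
- Wang, Fullmer, Liu and Morse [8] stabilize every jointly controllable and observable plant. Their design is centralized, and each agent estimates the full state.
- Kim, Lee and Shim [9], in the work closest to this paper, decentralize that design. Each of their agents still knows the full state matrix and integrates matrices of the same size, so its order is quadratic in the dimension of the network.
- For optimal performance, system level synthesis [10] uses local models but optimizes only over localized closed-loop responses. The filters of [11] approach the centralized optimum at high gain, with a full state estimate at each node.

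This paper asks what is lost, relative to centralized control, if the two features of [1] are kept: local model knowledge, and an order independent of the network. For a fixed connected undirected graph that contains the couplings, with ideal communication, it is shown that neither solvability nor long-run optimality is lost.

- An adaptive protocol with $14n_i+3$ states at an agent of dimension $n_i$ achieves consensus whenever any output feedback controller can. Its gains converge (Theorem 1).
- A protocol with $21n_i+2$ states and unbounded internal gains attains the centralized LQG cost, under the usual LQG assumptions and with local problem data. Its input converges in mean square to the centralized optimal input (Theorem 2).

The construction uses several known ideas. These are the shifted Gramians of Bass [12], also used in [9], observers and their duals [13], frequency sampling of Gramians [14], and the sign function method for Riccati equations [15]. The analysis uses averaging and singular perturbations [16], and the bounded-or-unbounded gain argument of high-gain adaptive control [17]. The new step is to carry out the frequency integrals inside the feedback loop, on signals, so that no global matrix is ever formed.

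Section 2 states the problem. Section 3 develops the mechanism shared by the two protocols. Sections 4 and 5 prove the two theorems. Examples are given in Section 6, and conclusions in Section 7.

## 2 Notation and Problem Statement

The Euclidean norm is $|\cdot|$ and the induced norm is $\|\cdot\|$. The superscripts $T$, $*$ and $\dagger$ denote the transpose, conjugate transpose and pseudoinverse, and $\iota=\sqrt{-1}$. The mean of a periodic function is $\langle\cdot\rangle$. The letters $c$ and $K$ denote positive constants that may change between lines, and $O(f)$ is a quantity or real-linear map of norm at most $Kf$. These constants may depend on the network and the initial state, but not on time. They appear only in the analysis.

The graph $\mathcal G$ on $N$ nodes is fixed, undirected and connected. It has adjacency entries $a_{ij}\in\{0,1\}$ and Laplacian $\mathcal L$, whose smallest nonzero eigenvalue is $\lambda_2$. A block matrix is *local* if its $(i,j)$ block vanishes whenever $i\ne j$ and $a_{ij}=0$.

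The agents are described by
$$
\dot x_i=\sum_{j=1}^N(A_{ij}x_j+B_{ij}u_j),\qquad y_i=\sum_{j=1}^NC_{ij}x_j,\qquad i=1,\dots,N,\tag{1}
$$
where $x_i\in\mathbf R^{n_i}$. In stacked form, $\dot x=Ax+Bu$ and $y=Cx$ with $x\in\mathbf R^n$. The matrices $A,B,C$ are local. An agent may have no input or no output.

A *consensus subspace* is a subspace $\mathcal S\subseteq\mathbf R^n$ with $A\mathcal S\subseteq\mathcal S$ and $C\mathcal S=0$. Let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$. *Consensus* means that $\bar x=\Pi x$ tends to zero. The choice $\mathcal S=\{x_1=\dots=x_N\}$ gives the problem of [1], and $\mathcal S=\{0\}$ gives stabilization. Since $\Pi A=\Pi A\Pi$ and $C=C\Pi$,
$$
\dot{\bar x}=\bar A\bar x+\bar Bu,\qquad y=\bar C\bar x,\tag{2}
$$
where $\bar A=\Pi A|_{\mathcal S^\perp}$, $\bar B=\Pi B$ and $\bar C=C|_{\mathcal S^\perp}$.

Agent $i$ knows only the $i$-th block row and block column of each model matrix, and stores only the $i$-th block of each protocol vector. Multiplying such a vector by a local matrix or its transpose takes one exchange between neighbors. Exchanges are instantaneous and exact. The right-hand sides of both protocols below are evaluated in at most four successive exchanges, without algebraic loops.

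## 3 Protocols with Swept Local Equations

### 3.1 Adaptive Clocks

Each agent has an adaptive frequency $\omega_i$, a phase $\theta_i$ and a gain $k_i=\omega_i^{1/4}$, governed by
$$
\begin{aligned}
\dot\omega_i&=\sum_{j}a_{ij}(\omega_j-\omega_i)+\frac{\phi_i}{\omega_i},\qquad \omega_i(0)\ge1,\\
\dot\theta_i&=\omega_i+\sum_ja_{ij}(\theta_j-\theta_i).
\end{aligned}\tag{3}
$$
The continuous signals $\phi_i(t)\in[0,1]$ will be specified later. Let $\omega$ and $\theta$ be the averages of the $\omega_i$ and the $\theta_i$, and put $k=\omega^{1/4}$.

**Lemma 1.** Along (3), $\omega_i\ge1$, $0\le\dot\omega\le1$, $\dot\theta=\omega$, $\omega=O(\sqrt{1+t})$, and
$$
|\omega_i-\omega|+|\theta_i-\theta|=O(1/\omega).\tag{4}
$$
Moreover, $\omega$ is bounded if and only if every $\phi_i$ is integrable on $[0,\infty)$. In that case the left side of (4) tends to zero.

**Proof.** The matrix $e^{-\mathcal Lt}$ is stochastic and the inputs $\phi_i/\omega_i$ are nonnegative, so $\omega_i\ge1$. Summing (3) over $i$ gives $N\dot\omega=\sum_i\phi_i/\omega_i$ and $\dot\theta=\omega$.

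The deviations $\omega_i-\omega$ obey a linear system with decay rate $\lambda_2$ and bounded input, so they are bounded. Hence $\omega\le K\omega_i$, and the input is in fact $O(1/\omega)$. In particular, $\omega^2=O(1+t)$. Since $\omega(t)\le(1+t-s)\omega(s)$ for $s\le t$,
$$
e^{-\lambda_2t}+\int_0^t\frac{e^{-\lambda_2(t-s)}}{\omega(s)}\,ds\le\frac K{\omega(t)}.
$$
This proves (4) for the frequencies. The phase deviations obey the same linear system with the frequency deviations as input, so (4) holds for them too.

The formula for $\dot\omega$ and the bounds $1\le\omega_i\le N\omega$ give the stated equivalence. Finally, the state of an exponentially stable linear system tends to zero if its input is integrable or tends to zero. $\blacksquare$

### 3.2 Averaged Closed-Loop Dynamics

Each protocol will be specified by differential and algebraic equations. Together with the plant, they take the nominal form
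$$
\begin{aligned}
\dot X&=(F_0+kF_1)X+\operatorname{Re}[(G_0+kG_1)z],\\
Tz&=RX.
\end{aligned}\tag{5}
$$
Here $X$ is real and $z$ is complex. The matrices $F_0,F_1,R$ are constant, and $RX$ involves only protocol states. The matrices $T,G_0,G_1$ are smooth functions on the torus $(\mathbf R/2\pi\mathbf Z)^2$, evaluated at $(\theta,\sqrt2\theta)$. The equations may also contain a constant scalar coefficient $\mu$, of which the agents hold copies $\mu_i(t)$ that converge to $\mu$ exponentially.

The *implementation* of (5) is defined by two rules.

1. In the $i$-th block of each protocol equation, the scalars $\theta,k,\mu$ are replaced by $\theta_i,k_i,\mu_i$. Let $\hat T$ be the matrix obtained from $T$ in this way.
2. The vector $z$ becomes a protocol state, and the algebraic equation is replaced by
$$
\dot z=-\hat T^*\Omega^2(\hat Tz-RX),\tag{6}
$$
where the diagonal matrix $\Omega$ multiplies the $i$-th block of each equation by $\omega_i$.

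In both protocols, each term of $T$ and $R$ is a scalar times a product of at most two local matrices. Thus (6) takes at most four exchanges.

Both protocols also have the following property.

**(P)** At every point of the torus, $\operatorname{im}R\subseteq\operatorname{im}T$ and $\ker T$ is the same subspace $\mathcal K$. The implemented right-hand sides do not depend on the component of $z$ in $\mathcal K$.

That component is constant by (6), so we may assume $z\in\mathcal K^\perp$. The matrix $M=T^\dagger R$ is smooth on the torus, because $T$ has constant rank, and $TM=R$. Define the *averaged matrix*
$$
\mathcal A(k)=\mathcal A_0+k\mathcal A_1,\qquad \mathcal A_m=F_m+\operatorname{Re}\langle G_mM\rangle,
$$
where the mean is over the torus.

**Lemma 2.** Assume (P) and $\omega\to\infty$. There is a real matrix $U=O(k^{-3})$, depending only on $(\omega,\theta)$, such that $Y=(I-U)X$ and $\tilde z=z-MX$ satisfy, for all large $t$,
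$$
\dot Y=\mathcal A(k)Y+O(k^{-2})Y+O(k)\tilde z,\tag{7}
$$
$$
\frac d{dt}|\tilde z|^2\le-c\,\omega^2|\tilde z|^2+K|Y|^2.\tag{8}
$$

**Proof.** By Lemma 1, the differences $\theta_i-\theta$, $k_i-k$ and $\mu_i-\mu$ are $O(1/\omega)$. Put $\Delta_m=F_m+\operatorname{Re}(G_mM)-\mathcal A_m$. The implemented equation for $X$ is then
$$
\dot X=[\mathcal A(k)+\Delta_0+k\Delta_1+O(k^{-3})]X+O(k)\tilde z.\tag{9}
$$
Each $\Delta_m$ has mean zero and rapidly decreasing Fourier coefficients. For integers $(l,l')\ne(0,0)$, the bound $|l^2-2l'^2|\ge1$ gives
$$
|l+\sqrt2\,l'|\ge(|l|+\sqrt2\,|l'|)^{-1}.
$$
Termwise integration therefore yields a bounded real primitive $U_m(\theta)$ of $\theta\mapsto\Delta_m(\theta,\sqrt2\theta)$.

Set $U=(U_0+kU_1)/\omega$. Then $U=O(k^{-3})$ and $\dot U=\Delta_0+k\Delta_1+O(k^{-7})$. Substituting (9) into $\dot Y=(I-U)\dot X-\dot UX$, and using $X=Y+O(k^{-3})Y$, gives (7).

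Next, $\hat Tz-RX=\hat T\tilde z+(\hat T-T)MX$, where $\hat T-T=O(1/\omega)$. Also $\dot M=O(\omega)$. Hence
$$
\dot{\tilde z}=-\hat T^*\Omega^2\hat T\tilde z+O(k)\tilde z+O(\omega)Y.\tag{10}
$$
Since $\tilde z\in\mathcal K^\perp$ and the torus is compact, $|\Omega\hat T\tilde z|\ge c\,\omega|\tilde z|$ for large $t$. Young's inequality gives (8). $\blacksquare$

## 4 Consensus with Convergent Adaptive Gains

### 4.1 The Protocol

The agents first need a common bound on $\|A\|$. They run
$$
\dot\mu_i=\sum_ja_{ij}\max\{0,\mu_j-\mu_i\},\qquad
\mu_i(0)\ge1+\sum_j(\|A_{ij}\|+\|A_{ji}\|).\tag{11}
$$
Let $\mu=\max_i\mu_i(0)$. The Schur test gives $\mu\ge1+\|A\|$. All $\mu_i$ remain at most $\mu$, an agent that starts at $\mu$ stays there, and $\dot\mu_i\ge\mu_j-\mu_i$ for each neighbor $j$. Induction on the distance to such an agent shows that $\mu_i\to\mu$ exponentially.

Define
$$
E=A^T+2\mu I,\qquad D(\vartheta)=\mu I+\tfrac12(1+e^{\iota\vartheta})A,
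$$
and write $D_1=D(\theta)$, $D_2=D(\sqrt2\theta)$. Then $E+E^T\ge2I$, and $D(\vartheta)$ is invertible for every $\vartheta$. The differential equations of the protocol are
$$
\begin{aligned}
\dot v&=-Ev-kw,\\
\dot w&=-Ew+C^T\big(y+C\operatorname{Re}z^{(2)}\big)-k\operatorname{Re}z^{(6)},\\
u&=B^Tv,
\end{aligned}\tag{12}
$$
with $v,w\in\mathbf R^n$. The algebraic equations for $z^{(1)},\dots,z^{(6)}\in\mathbf C^n$ are
$$
\begin{aligned}
D_1^*z^{(1)}&=v,& D_1z^{(2)}&=\tfrac\mu2BB^Tz^{(1)},\\
D_1^*z^{(3)}&=w,& D_1z^{(4)}&=\tfrac\mu2BB^Tz^{(3)},\\
D_2z^{(5)}&=z^{(4)},\qquad& D_2^*z^{(6)}&=\tfrac\mu2C^TCz^{(5)}.
\end{aligned}\tag{13}
$$
The matrix $T$ of (13) is block triangular with invertible diagonal blocks, so (P) holds with $\mathcal K=\{0\}$.

*Protocol I* consists of (3), (11) and the implementation of (12)–(13), with
$$
\phi_i=\min\{1,\ |y_i|^2+|w_i|^2\}.\tag{14}
$$
It is time invariant and has $14n_i+3$ real states at agent $i$. It does not depend on $\mathcal S$.

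**Theorem 1.** Assume that $\mathcal G$ is fixed, undirected and connected, that $A,B,C$ are local, and that $\mathcal S$ is a consensus subspace. The following statements are equivalent.

(a) Some output feedback controller, possibly centralized, nonlinear and time varying, achieves consensus for every $x(0)$.

(b) The system $(\bar A,\bar B,\bar C)$ is stabilizable and detectable.

(c) Protocol I achieves consensus from every initial state allowed by (3) and (11).

When they hold, $u,v,w,z$ converge to zero under Protocol I, and the $\omega_i$ converge to a common finite value.

### 4.2 Convergence Analysis

Since $-(A+\mu I)$ is Hurwitz, the equations
$$
AW_c+W_cE=BB^T,\qquad W_oA+EW_o=C^TC\tag{15}
$$
have unique solutions $W_c,W_o\ge0$. The subspace $\mathcal R=\operatorname{im}W_c$ is the reachable subspace of (1), and $\mathcal N=\ker W_o$ is its unobservable subspace. In particular, $\mathcal S\subseteq\mathcal N\subseteq\ker C$.

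**Lemma 3.** For Protocol I with $X=(\bar x,v,w)$, the averaged system $\dot X=\mathcal A(k)X$ is
$$
\begin{aligned}
\dot{\bar x}&=\bar A\bar x+\Pi BB^Tv,\\
\dot v&=-Ev-kw,\\
\dot w&=-Ew+C^TC(\bar x+W_cv)-kW_oW_cw.
\end{aligned}\tag{16}
$$

**Proof.** The solution of (13) has $z^{(2)}=\Gamma_c(\theta)v$ and $z^{(6)}=\Gamma_o(\sqrt2\theta)\Gamma_c(\theta)w$, where
$$
\Gamma_c=\tfrac\mu2D^{-1}BB^TD^{-*},\qquad \Gamma_o=\tfrac\mu2D^{-*}C^TCD^{-1}.
$$
For $|\vartheta|<\pi$, put $\zeta=(1+e^{\iota\vartheta})/2$ and $s=\mu\tan(\vartheta/2)$. Then $D(\vartheta)=\zeta(A+\mu I-\iota sI)$ and $ds=\mu\,d\vartheta/(2|\zeta|^2)$. By Parseval's identity,
$$
\langle\Gamma_c\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}(A+\mu I-\iota sI)^{-1}BB^T(A+\mu I-\iota sI)^{-*}\,ds=W_c.
$$
Likewise $\langle\Gamma_o\rangle=W_o$. The two factors in $z^{(6)}$ depend on different coordinates of the torus, so their product has mean $W_oW_c$. $\blacksquare$

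**Lemma 4.** If (b) holds, there are constants $k^*\ge1$ and $\gamma>0$, and symmetric matrices $\mathcal P_k$ that are smooth and nonincreasing in $k$, such that for all $k\ge k^*$,
$$
ck^{-3}I\le\mathcal P_k\le KI,\qquad \mathcal P_k\mathcal A(k)+\mathcal A(k)^T\mathcal P_k\le-\gamma\mathcal P_k.
$$

**Proof.** Consider (16) with constant $k$. Use the coordinates $(\xi,v,e)$, where
$$
\xi=\bar x+\Pi W_cv,\qquad e=w-W_o\xi.
$$
This change is invertible and independent of $k$. From (15), $\Pi A=\Pi A\Pi$, $C\Pi=C$ and $W_o\Pi=W_o$, we obtain
$$
\dot\xi=\Pi(A\xi-kW_cw),\qquad \dot e=-Ee.\tag{17}
$$
In particular, $\frac d{dt}|e|^2\le-2|e|^2$.

By stabilizability, $A$ induces a Hurwitz map on $\mathbf R^n/(\mathcal R+\mathcal S)$, and hence on $\mathbf R^n/(\mathcal R+\mathcal N)$. So there are $\gamma_0>0$ and $W_u\ge0$ with
$$
\ker W_u=\mathcal R+\mathcal N,\qquad W_uA+A^TW_u\le-\gamma_0W_u.
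$$
The kernel of $W_u+W_oW_cW_o$ lies in $\mathcal N$. Indeed, a vector $\eta$ in this kernel satisfies $W_cW_o\eta=0$ and has the form $\eta=W_c\eta_1+\eta_2$ with $\eta_2\in\mathcal N$. Then $\eta^TW_o\eta=\eta_1^TW_cW_o\eta=0$. We can therefore choose $k^*\ge1$ with
$$
C^TC\le k^*(W_u+W_oW_cW_o).\tag{18}
$$

Let $V_1=\xi^T(W_o+k^*\gamma_0^{-1}W_u)\xi$. Since $\ker W_o\subseteq\ker W_u$, we have $V_1\le K\xi^TW_o\xi$. Using $W_uW_c=0$, $W_u\Pi=W_u$, (15) and (18), we get for $k\ge k^*$
$$
\begin{aligned}
\dot V_1&\le\xi^T(C^TC-2\mu W_o-k^*W_u)\xi-2k\,\xi^TW_oW_c(W_o\xi+e)\\
&\le\xi^T(C^TC-2\mu W_o-k^*W_u-kW_oW_cW_o)\xi+k\,e^TW_ce\\
&\le-2\xi^TW_o\xi+k\|W_c\|\,|e|^2.
\end{aligned}
$$

By detectability, there is $L$ such that $\bar A+L\bar C$ is Hurwitz. Write
$$
\dot\xi=(\bar A+L\bar C)\xi-LC\xi-k\Pi W_cw,\qquad \dot v=-Ev-kw.
$$
Note that $|C\xi|^2+|w|^2\le K(\xi^TW_o\xi+|e|^2)$. Hence there are a positive definite quadratic form $V_2(\xi,v)$ and a constant $K_2$, both independent of $k$, such that
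$$
\dot V_2\le-cV_2+K_2k^2(\xi^TW_o\xi+|e|^2).
$$

Choose $\varepsilon_1,\varepsilon_2>0$ with $\varepsilon_1\max\{1,\|W_c\|\}\le\frac12$ and $\varepsilon_2K_2\le\varepsilon_1$. Define
$$
X^T\mathcal P_kX=|e|^2+\varepsilon_1k^{-1}V_1+\varepsilon_2k^{-3}V_2.
$$
Its derivative is at most $-|e|^2-\varepsilon_1k^{-1}\xi^TW_o\xi-c\,\varepsilon_2k^{-3}V_2$. This is at most $-\gamma X^T\mathcal P_kX$ for some $\gamma>0$ independent of $k$. The other properties of $\mathcal P_k$ follow from its definition. $\blacksquare$

**Proof of Theorem 1.** Clearly (c) implies (a).

Suppose that (b) fails. If $(\bar A,\bar B)$ is not stabilizable, some mode of (2) does not decay under any input. If $(\bar A,\bar C)$ is not detectable, then $\dot\eta=\bar A\eta$ has a solution with $\bar C\eta\equiv0$ that does not tend to zero. Adding $\eta$ to a closed-loop trajectory $\bar x$ gives another closed-loop trajectory with the same $y$ and $u$, and the two cannot both tend to zero. Thus (a) implies (b).

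Now assume (b). The closed loop is locally Lipschitz. The scalars in (3) and (11) are bounded on bounded intervals, and the other equations are linear given these scalars. Hence solutions exist for all $t\ge0$.

*Step 1: $\omega$ is bounded.* Suppose that $\omega\to\infty$, and put $V=Y^T\mathcal P_kY$ with $Y$ from Lemma 2. By Lemma 4, $|\mathcal P_kY|\le K\sqrt V$ and $|Y|\le Kk^{3/2}\sqrt V$. Because $k$ is nondecreasing, (7) gives, for large $t$,
$$
\dot V\le-\gamma V+Kk^{-1/2}V+Kk\sqrt V\,|\tilde z|\le-\frac\gamma2V+Kk^2|\tilde z|^2.
$$
Let $\mathcal V=V+|\tilde z|^2/\omega$. By (8) and $\omega=k^4$, for large $t$,
$$
\dot{\mathcal V}\le-\Big(\frac\gamma2-\frac Kk\Big)V-(ck^4-Kk^2)|\tilde z|^2\le-\frac\gamma4\mathcal V.
$$
Thus $\mathcal V$ decays exponentially. Since $\phi_i\le K|X|^2\le K\omega\mathcal V$ and $\omega=O(\sqrt{1+t})$, every $\phi_i$ is integrable. By Lemma 1, $\omega$ is bounded, a contradiction.

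*Step 2: the states converge.* By Step 1 and Lemma 1, the $\omega_i$ have a common finite limit, the $\phi_i$ are integrable, and $\hat T-T\to0$. The limiting gain need not be stabilizing, so a separate argument is required.

The vector $\chi=(v,z,w,\bar x)$ obeys a linear equation with bounded coefficients, which can be written as
$$
\begin{aligned}
\dot v&=-\hat Ev+[O(1)w],\\
\dot z&=-\hat T^*\Omega^2\hat Tz+O(1)v+[O(1)w],\\
\dot w&=-\hat Ew+O(1)z+[C^Ty],\\
\dot{\bar x}&=(\bar A+L\bar C)\bar x+\bar BB^Tv-[Ly].
\end{aligned}
$$
Here $\hat E\to E$, and $\hat T^*\Omega^2\hat T\ge cI$ for large $t$. Regard the bracketed terms as driven by an input $r=(y,w)$. The system is then a cascade of uniformly exponentially stable systems with bounded couplings. Hence there is $\tau>0$ such that, for all large $s$,
$$
|\chi(s+\tau)|\le\tfrac14|\chi(s)|+K\int_s^{s+\tau}|r|\,dt.\tag{19}
$$
Boundedness of the coefficients also gives $|\chi(t)|+|r(t)|\le K|\chi(s)|$ on $[s,s+\tau]$.

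Let $\delta(s)=\int_s^{s+\tau}\min\{1,|r|^2\}\,dt$. The integrand is at most $\sum_i\phi_i$, so $\delta(s)\to0$. Splitting the interval according to whether $|r|\le1$, we find
$$
\int_s^{s+\tau}|r|\,dt\le\sqrt{\tau\delta(s)}+K\delta(s)|\chi(s)|.
$$
By (19), $|\chi(s+\tau)|\le\frac12|\chi(s)|+K\sqrt{\delta(s)}$ for large $s$. Therefore $\chi\to0$, and $u=B^Tv\to0$. $\blacksquare$

**Remark 1.** In (17), the gain $k$ acts through $W_cW_o$, whose nonzero eigenvalues are the squared Hankel singular values of $(-A-\mu I,B,C)$. This product takes the place of the Laplacian in [1], and $k^*$ takes the place of $1/\lambda_2$. No agent computes either quantity.

**Remark 2.** A common linear time-invariant rule cannot replace Protocol I. Let agents $\dot x_i=x_i+u_i$ on a ring measure relative states and use one linear protocol of finite range, independent of $N$. The closed loop is block circulant, with a continuous symbol $\Phi(\varphi)$ that does not depend on $N$. The measurements vanish at $\varphi=0$, so $\Phi(0)$ has the eigenvalue $1$. Hence $\Phi(2\pi/N)$ is unstable for large $N$. Related obstructions appear in [18].

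## 5 Extensions to Optimal Consensus with Noise

Consider now the noisy network and the cost
$$
\begin{gathered}
dx=(Ax+Bu)\,dt+d\beta,\qquad dy=Cx\,dt+d\nu,\\
J=\limsup_{t\to\infty}\frac1t\,\mathbf E\int_0^t(x^TQx+|u|^2)\,ds.
\end{gathered}\tag{20}
$$
Here $\beta$ and $\nu$ are independent Wiener processes with intensities $\Xi\ge0$ and $I$, and $Q\ge0$. Initial states are deterministic. Positive definite block-diagonal input weights and sensor intensities can be absorbed into $B$ and $C$.

**Assumption 1.**

(i) The matrices $Q$ and $\Xi$ are local, $Q\mathcal S=0$, and $\mathcal S=\ker Z$ for a given symmetric local matrix $Z$.

(ii) With $\bar Q$ and $\bar\Xi$ the compressions of $Q$ and $\Xi$ to $\mathcal S^\perp$, the pairs $(\bar A,\bar B)$, $(\bar A,\bar\Xi)$ are stabilizable and the pairs $(\bar A,\bar C)$, $(\bar A,\bar Q)$ are detectable.

For state consensus one can take $Z=\mathcal L\otimes I$, and for stabilization $Z=I$.

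### 5.1 The Centralized Optimum

The motion within $\mathcal S$ is neither measured nor penalized, so it can be replaced by a stable one. Define
$$
A_\circ=\Pi(A+I)-I,
$$
which equals $\operatorname{diag}(\bar A,-I)$ on $\mathcal S^\perp\oplus\mathcal S$. Let $dx_\circ=(A_\circ x_\circ+Bu)\,dt+d\beta$ with $x_\circ(0)=x(0)$. Then $\Pi x_\circ=\Pi x$, so $x_\circ$ produces the same measurements and cost as $x$. By the Hautus test, $(A_\circ,B)$ and $(A_\circ,\Xi)$ are stabilizable, and $(A_\circ,C)$ and $(A_\circ,Q)$ are detectable.

We use the standard LQG theorem [19] for such data. The equations
$$
A_\circ^TP+PA_\circ-PBB^TP+Q=0,\qquad A_\circ\Sigma+\Sigma A_\circ^T-\Sigma C^TC\Sigma+\Xi=0
$$
have solutions $P,\Sigma\ge0$ for which $A_\circ-BB^TP$ and $A_\circ-\Sigma C^TC$ are Hurwitz. The centralized controller
$$
d\check x=(A_\circ\check x+Bu)\,dt+\Sigma C^T(dy-C\check x\,dt),\qquad u=-B^TP\check x\tag{21}
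$$
attains the least cost $J^*$ among causal output feedback controllers.

### 5.2 The Protocol

Introduce the Hamiltonian matrices
$$
H_c=\begin{bmatrix}A_\circ&-BB^T\\-Q&-A_\circ^T\end{bmatrix},\qquad
H_o=\begin{bmatrix}A_\circ&-\Xi\\-C^TC&-A_\circ^T\end{bmatrix}.
$$
The protocol has states $\hat x,\rho,p\in\mathbf R^n$. Its algebraic equations, for $g=(g^{(1)},g^{(2)})$ and $h=(h^{(1)},h^{(2)})$ in $\mathbf C^{2n}$, are
$$
(\cos\theta\,H_c+\iota\sin\theta\,I)g=\begin{bmatrix}\hat x\\p\end{bmatrix},\qquad
(\cos\theta\,H_o+\iota\sin\theta\,I)h=\begin{bmatrix}\rho\\0\end{bmatrix}.\tag{22}
$$
Its differential equations are
$$
\begin{aligned}
d\begin{bmatrix}\hat x\\\rho\end{bmatrix}
&=\begin{bmatrix}(A_\circ\hat x+Bu)\,dt\\-\rho\,dt+C^T(dy-C\hat x\,dt)\end{bmatrix}
+k\left(\begin{bmatrix}\rho\\0\end{bmatrix}+\operatorname{Re}\big[(\cos\theta\,I+\iota\sin\theta\,H_o)h\big]\right)dt,\\
\dot p&=-p+k\Big(\hat x+\begin{bmatrix}I&0\end{bmatrix}\operatorname{Re}\big[(\cos\theta\,I+\iota\sin\theta\,H_c)g\big]\Big),\\
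u&=-B^Tp.
\end{aligned}\tag{23}
$$

The only nonlocal factor in (22)–(23) is $\Pi$. It acts on the five vectors
$$
(A+I)\hat x,\quad (A+I)g^{(1)},\quad g^{(2)},\quad (A+I)h^{(1)},\quad h^{(2)}.
$$
For each such vector $f$, introduce an unknown $q_f\in\mathbf C^n$ and the equation
$$
Z(Zq_f-f)=0.\tag{24}
$$
Since $Z$ is symmetric with kernel $\mathcal S$, this equation is always solvable and is equivalent to $Zq_f=\Pi f$. Replace $\Pi f$ by $Zq_f$ throughout, taking the real part in the term $A_\circ\hat x$.

*Protocol II* consists of (3) with $\phi_i\equiv1$ and the implementation of (22)–(24), where $z$ collects $g$, $h$ and the five $q_f$. It has $21n_i+2$ real states at agent $i$.

**Theorem 2.** Assume that $\mathcal G$ is fixed, undirected and connected, that $A,B,C$ are local, that $\mathcal S$ is a consensus subspace, and that Assumption 1 holds. Let $(x,u)$ be generated by Protocol II and $(x^*,u^*)$ by the centralized controller (21), with the same noises. Then
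$$
\lim_{t\to\infty}\mathbf E\big(|\Pi(x-x^*)|^2+|u-u^*|^2\big)=0,\qquad J=J^*.
$$
The protocol states $\hat x,\rho,p,z$ are bounded in mean square. The frequencies satisfy $\omega_i\to\infty$ and $\omega_i=O(\sqrt{1+t})$.

**Proof.** The clocks are deterministic, and the last assertion follows from Lemma 1. Given the clocks, the closed loop is a linear stochastic equation with continuous coefficients, so its second moments are finite at all times.

*Step 1: the sweep gives the matrix sign.* If $\operatorname{Re}s\ne0$, the ellipse $\psi(\theta)=s\cos\theta+\iota\sin\theta$ avoids the origin and has winding number $\operatorname{sgn}\operatorname{Re}s$. Since $\psi'=\iota(\cos\theta+\iota s\sin\theta)$,
$$
\left\langle\frac{\cos\theta+\iota s\sin\theta}{s\cos\theta+\iota\sin\theta}\right\rangle=\operatorname{sgn}\operatorname{Re}s.
$$
Let $H$ have no eigenvalue on the imaginary axis. The holomorphic functional calculus gives
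$$
\big\langle(\cos\theta\,I+\iota\sin\theta\,H)(\cos\theta\,H+\iota\sin\theta\,I)^{-1}\big\rangle=\operatorname{sgn}H,\tag{25}
$$
where $\operatorname{sgn}H$ is $-I$ on the stable and $I$ on the unstable spectral subspace of $H$.

Put $A_c=A_\circ-BB^TP$. By the Riccati equation,
$$
\begin{bmatrix}I&0\\-P&I\end{bmatrix}H_c\begin{bmatrix}I&0\\P&I\end{bmatrix}
=\begin{bmatrix}A_c&-BB^T\\0&-A_c^T\end{bmatrix}.
$$
The sign of this matrix has the form $\left[\begin{smallmatrix}-I&-2W_1\\0&I\end{smallmatrix}\right]$. A matrix commutes with its sign, which forces $A_cW_1+W_1A_c^T+BB^T=0$. Thus $W_1\ge0$ and $\operatorname{im}B\subseteq\operatorname{im}W_1$. The same argument for $H_o^T$ gives $W_2\ge0$ with $\operatorname{im}C^T\subseteq\operatorname{im}W_2$. Undoing the similarities, we obtain
$$
\begin{bmatrix}I&0\end{bmatrix}(I+\operatorname{sgn}H_c)=2W_1\begin{bmatrix}P&-I\end{bmatrix},\qquad
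(I+\operatorname{sgn}H_o)\begin{bmatrix}I\\0\end{bmatrix}=2\begin{bmatrix}\Sigma\\-I\end{bmatrix}W_2.\tag{26}
$$

The triangular forms also show that $H_c$ and $H_o$ have no imaginary eigenvalues. So (22)–(24) are always solvable, determine $g$ and $h$ uniquely, and determine each $q_f$ up to $\ker Z$. Each $q_f$ enters only through $Zq_f$. Hence (P) holds.

*Step 2: the averaged system.* Take $X=(x_\circ,\hat x,\rho,p)$. By (25) and (26), the averaged protocol is
$$
\begin{aligned}
\dot{\hat x}&=A_\circ\hat x+Bu+2k\Sigma W_2\rho,\\
d\rho&=-(\rho+2kW_2\rho)\,dt+C^T(dy-C\hat x\,dt),\\
\dot p&=-p+2kW_1(P\hat x-p).
\end{aligned}
$$
Let $\Pi_m$ be the orthogonal projector onto $\operatorname{im}W_m$, and put $\check x=\hat x+\Sigma\Pi_2\rho$. Use the coordinates
$$
X_s=\big(x_\circ,\ \check x,\ (I-\Pi_2)\rho,\ (I-\Pi_1)p\big),\qquad
X_f=\big(\Pi_2\rho,\ \Pi_1(p-P\check x)\big),
$$
which do not depend on $k$. The terms in $k$ cancel in the equation for $X_s$, and
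$$
\mathcal A(k)=\begin{bmatrix}A_s&A_{sf}\\A_{fs}&A_{ff}+kA_f\end{bmatrix},\qquad
A_f=-2\begin{bmatrix}W_2&0\\W_1P\Sigma&W_1\end{bmatrix},
$$
with constant blocks. The matrix $A_f$ is Hurwitz on $\operatorname{im}W_2\times\operatorname{im}W_1$.

Set $X_f=0$ in the equation for $X_s$. Since $\Pi_1B=B$ and $\Pi_2C^T=C^T$, we get $u=-B^TP\check x$, and $(x_\circ,\check x)$ obeys exactly the centralized closed loop under (21). The other two components of $X_s$ decay as $e^{-t}$. Therefore $A_s$ is Hurwitz.

Write the noise term in $dX$ as $\mathcal E\,db$, where $b=(\beta,\nu)$ and $\mathcal E$ is constant, and let $\mathcal E_s$ be its rows belonging to $X_s$. The centralized trajectory, extended by two zero components, then solves
$$
dX_s^*=A_sX_s^*\,dt+\mathcal E_s\,db.\tag{27}
$$

*Step 3: moment estimates.* The transformations in Lemma 2 are linear and deterministic. Hence (7) and (10) hold with the added noise terms $(I-U)\mathcal E\,db$ and $-M\mathcal E\,db$, whose coefficients are bounded. By Itô's formula, for large $t$,
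$$
\frac d{dt}\mathbf E|\tilde z|^2\le-c\,\omega^2\,\mathbf E|\tilde z|^2+K(1+\mathbf E|Y|^2).\tag{28}
$$

Split $Y$ into $(Y_s,Y_f)$ in the coordinates above. Let $P_s,P_f>0$ solve $P_sA_s+A_s^TP_s=-I$ and $P_fA_f+A_f^TP_f=-I$, and put $V=Y_s^TP_sY_s+Y_f^TP_fY_f$. Along $\dot Y=\mathcal A(k)Y$, for large $k$,
$$
\dot V\le-|Y_s|^2+K|Y_s||Y_f|-(k-K)|Y_f|^2\le-cV.
$$
Including the other terms of (7) and the noise gives
$$
\frac d{dt}\mathbf EV\le-c\,\mathbf EV+Kk^2\,\mathbf E|\tilde z|^2+K.
$$
Together with (28), this shows that $m=\mathbf E(V+|\tilde z|^2/\omega)$ satisfies $\dot m\le-cm+K$ for large $t$. Thus $\mathbf E|Y|^2$ is bounded. Then (28) and $\dot\omega\le1$ give $\mathbf E|\tilde z|^2=O(\omega^{-2})$. It follows that $X$ and $z$ are bounded in mean square, and that the last two terms of (7) tend to zero in mean square.

Next, $m_f=\mathbf E\,Y_f^TP_fY_f$ satisfies $\dot m_f\le-ck\,m_f+K$ for large $t$, so $m_f\to0$. Subtracting (27) from the equation for $Y_s$ gives
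$$
d(Y_s-X_s^*)=\big[A_s(Y_s-X_s^*)+\epsilon(t)\big]dt+O(k^{-3})\,db,\qquad \mathbf E|\epsilon(t)|^2\to0.
$$
Since $A_s$ is Hurwitz, $\mathbf E|Y_s-X_s^*|^2\to0$.

Finally, $X-Y=O(k^{-3})Y$, so $X_s-X_s^*$ and $X_f$ tend to zero in mean square. Both $\Pi x$ and $u$ are fixed linear functions of $X$, which proves the stated limit. The second moments are bounded and $Q=\Pi Q\Pi$, so the difference of the expected running costs tends to zero. Hence $J=J^*$. $\blacksquare$

**Remark 3.** The cost $J^*$ is the unconstrained centralized optimum. No spatial decay of $P$ or $\Sigma$, weak coupling, or localizability is assumed.

**Remark 4.** Both theorems are asymptotic. The adaptation in (3) is slow, and the required gains and the transients may be very large in a poorly controllable or observable network. No bound on them that is uniform in $N$ is claimed. The phases $\theta_i$ grow without bound, although they enter only through differences and periodic functions. For the agents treated in [1], the protocols given there are much simpler, and the edge-based one also allows switching graphs.

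## 6 Examples

**Example 1 (link-dependent sensing and actuation).** Consider
$$
\dot x_i=A_0x_i+\sum_ja_{ij}\Lambda_{ij}(x_j-x_i)+\sum_jB_{ij}u_j,
$$
with $B$ local, where agent $i$ measures $C^0_{ij}(x_i-x_j)$ for each neighbor $j$. The matrices $\Lambda_{ij},B_{ij},C^0_{ij}$ may differ from link to link and may be zero. The set $\{x_1=\dots=x_N\}$ is a consensus subspace. By Theorem 1, Protocol I gives $x_i-x_j\to0$ from all initial states exactly when the disagreement dynamics are stabilizable and detectable.

With $\Lambda_{ij}=0$, this includes the fixed-graph problem of [1]. It also answers the continuous-time question of [7] by a nonlinear protocol, provided that agents sharing an input or an output can communicate.

**Example 2 (one actuator and one sensor).** Let $N\ge2$ scalar agents lie on a path, with
$$
\dot x=(5I-\mathcal L)x+[1,0,\dots,0]^Tu,\qquad y=x_N-x_{N-1}.
$$
The Laplacian has the simple eigenvalues $\ell_m=2-2\cos(\pi m/N)$, $0\le m<N$, so every mode is unstable. The corresponding eigenvectors have entries $\cos\big(\pi m(2i-1)/(2N)\big)$, of which the first and last are nonzero. The output on the $m$-th eigenvector is $\ell_m$ times its last entry. Hence the disagreement dynamics are controllable and observable.

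For every $N$, Protocol I achieves consensus with 17 states per agent. With noise, $Q=Z=\mathcal L$ and $\Xi=I$, Protocol II attains the centralized optimal cost with 23 states per agent. No agent knows $N$, and the only actuator and the only sensor are at opposite ends of the path.

## 7 Conclusion

For linear agents coupled over a fixed connected undirected graph with ideal communication, local model knowledge and an order independent of the network size suffice for consensus whenever a centralized controller can achieve it. The adaptive gains then converge. Under the LQG and locality conditions of Assumption 1, and with unbounded internal gains, the same resources attain the centralized optimal cost. Switching graphs, communication delays, and the best performance under a given gain bound are not covered by these results.
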